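# Undecidability of the Convergence of the BP Algorithm with Momentum Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that no algorithm can decide whether back-propagation (BP) with a constant learning rate converges. For a fully connected sigmoid network with any hidden layers, we construct one finite training set on which BP simulates a universal computer. The input of the computation is written in the initial weights, and the weights converge exactly when the computation halts. This holds for every rational constant momentum coefficient in $[0,1)$, and for the adaptive coefficient with a small momentum factor. It holds even for logistic regression with a strictly convex error function. For the squared error, boundedness of the weights is also undecidable.

## 1. Introduction

The convergence of the BP algorithm with adaptive momentum has been studied for networks with no hidden layer [2], one hidden layer [3], two hidden layers [1], and skip connections [4]. These theorems give sufficient conditions. The learning rate must be small enough for the error to decrease and, when there are hidden layers, weights are assumed to stay bounded. One would like an exact criterion that tells from the training set, the parameters and the initial weights whether training converges.

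Later work gives partial answers. The gradient flow either converges or tends to infinity [5]. For suitable learning rates, the smallest gradient along a run can be bounded without assuming bounded weights [6]. For logistic regression on separable data, every constant learning rate minimizes the error [7]. On non-separable data, stable cycles can coexist with a stable minimum [8], and momentum can cycle on strongly convex functions [9]. Cycles, however, do not rule out an exact criterion.

Universal computation is known for recurrent sigmoid networks with fixed weights [10], and for specially designed analytic systems and gradient fields [11,12]. Gradient training can emulate algorithms on a specially wired network whose size grows with the running time [13], or on one with stop-gradient operations [14]. To our knowledge, undecidability has not been shown for the training of a fixed standard network, or for logistic regression.

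In this paper we prove that no computable exact criterion exists. The difficulty is that a finite training set only approximates a prescribed error function, while an unbounded computation needs exact identities. We obtain these identities from a finite symmetry group of the training set. Storing counters in the logarithms of small numbers, and slowing down to suppress errors, are ideas from [10]. We also draw on heteroclinic networks [15,16], computation with piecewise constant rates [17], and averaging around a period-two oscillation of gradient descent [18]. Section 2 states the results and Section 3 proves them.

## 2. Momentum BP Algorithm and Its Undecidability

Consider a fully connected network with $l$ inputs, $H\ge0$ hidden layers of widths $n_1,\dots,n_H$, and $n_{H+1}=1$ output neuron. There are no biases, and every neuron has the activation $g(t)=1/(1+e^{-t})$. Let $\theta$ collect all weights, and let $f_\theta$ be the network function. A *training set* is a finite list of samples $(\xi^j,O^j)\in\mathbb Q^l\times\{0,1\}$, with repetitions allowed. The error function is

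$$E(\theta)=\frac12\sum_j\big(O^j-f_\theta(\xi^j)\big)^2.\tag{1}$$

For $H=0$ we also allow the error of logistic regression,

$$E(\theta)=\sum_j\big[\log(1+e^{\theta\cdot\xi^j})-O^j\,\theta\cdot\xi^j\big].\tag{2}$$

Write $\Delta\theta^k=\theta^k-\theta^{k-1}$. Given $\theta^{-1}$ and $\theta^0$, the incoming weights $\theta_\nu$ of each neuron $\nu$ are updated, in exact arithmetic, by

$$\Delta\theta_\nu^{k+1}=-\eta\nabla_\nu E(\theta^k)+\tau_{k,\nu}\Delta\theta_\nu^k.\tag{3}$$

We consider two choices of the momentum coefficient.

**(M1)** $\tau_{k,\nu}=\beta\in[0,1)$. The case $\beta=0$ is plain gradient descent.

**(M2)** $\tau_{k,\nu}=s\eta\|\nabla_\nu E(\theta^k)\|/\|\Delta\theta^k_\nu\|$, or $0$ if the denominator vanishes. With $H=2$ and the error (1), this is the algorithm of [1].

A two-counter machine is a finite program whose instructions add one to a counter, or test a counter for zero and decrease it if it is positive. By Minsky's theorem [19, Chapter 14], there is such a machine $M$ for which the halting problem reduces to deciding whether $M$ halts from the counter values $(n,0)$. We fix $M$.

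**Theorem 2.1** *There is an integer $l$ with the following property. Take any of the above networks with $l$ inputs, the error (1) or (2), and (M1) with a rational $\beta$. Let $\eta>0$ be rational, and sufficiently small if $H\ge1$. Then there are a training set, a critical point $\theta^*$ of $E$, a number $\varepsilon_0>0$, and an algorithm that computes rational $\theta^{-1},\theta^0$ from $n$, such that the iterates are bounded and*

$$M\text{ halts on }n\ \Longrightarrow\ \theta^k\to\theta^*,\tag{4}$$

$$M\text{ does not halt on }n\ \Longrightarrow\ \|\nabla E(\theta^k)\|\ge\varepsilon_0\ \text{ for all }k\ge0.\tag{5}$$

*The same holds for (M2) and every rational $s>0$ below a threshold depending on $\eta$. If $H=0$ or all widths are $1$, then $\theta^*$ is a nondegenerate, locally attracting minimum. For (2) it is the unique global minimum.*

**Theorem 2.2** *Take the error (1), $l+1$ inputs, and parameters as in Theorem 2.1. There are a training set and an algorithm that computes rational $\theta^{-1},\theta^0$ from $n$, such that $(\theta^k)$ is bounded if and only if $M$ does not halt on $n$.*

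**Remark 2.1** Thus weak convergence ($\nabla E(\theta^k)\to0$), strong convergence and boundedness are each undecidable on a fixed training set. Moreover, no computable function of the initial weights bounds the time that a convergent run needs to reach $\|\nabla E\|<\varepsilon_0$. There is no conflict with [1–4]: the training set depends on $\eta$, and $\eta$ exceeds the bound that those theorems impose for that set.

## 3. Proof of Theorems

Below, $|\cdot|$ is the maximum norm and $\|\cdot\|$ is the Euclidean norm. Cutoff functions are smooth, with values in $[0,1]$.

### 3.1. Error function construction

**The program.** We rewrite $M$ as a program on three integers $L_i$, $i\in\mathbb Z_3$. Each line $p$ has an index $i(p)$ and two successors $p^0,p^1$, either of which may be "halt". Its *outcome* is $b=1$ if $L_{i(p)}=\max_iL_i$, and $b=0$ otherwise. The line raises $L_{i(p)}$ by one and passes to $p^b$.

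Counter $j\in\{1,2\}$ is $L_0-L_j$, and initially $L=(n,0,n)$. Every instruction of $M$ begins by raising $L_0,L_1,L_2$ in this order. To add one to counter $j$, we then raise $L_0$ and $L_{3-j}$. To test it, we raise $L_j$ instead. Outcome $0$ means that it was positive and has been decreased. Outcome $1$ means that it was zero, and we restore it by raising $L_0$ and $L_{3-j}$.

The first line $p_0$ has index $0$ and outcome $1$. Any six consecutively executed lines include an outcome $1$ and raise every $L_i$.

**Modes and registers.** The *registers* are a timer, flags $(p,b)$, and three pairs $(i,+),(i,-)$. The *modes* are $\mathsf W(p,i)$, $\mathsf A(i)$, $\mathsf R(i,\pm)$, $\mathsf F(i)$ and $\mathsf H$ (write, align, read, fetch and halt). Each register $a$ will have a level that changes in mode $m$ at about the rate $r_a(m)$ given below. Here $\gamma=10^{13}$, and all unlisted rates equal $1$.

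| register | $\mathsf W(p,i)$ | $\mathsf A(i)$ | $\mathsf R(i,\pm)$ | $\mathsf F(i)$ |
|---|---|---|---|---|
| timer | $-1$ | $3$ | $3$ | $3$ |
| flag $(p',b)$ | $1+\mathbf 1_{p'\ne p}+4b$ | $1$ | $2-b$ | $-1$ |
| $(i,\pm)$ | $1$ | $-1$ | $\gamma$ | $1$ |
| $(i,\mp)$ | $1$ | $-1$ | $-1$ | $1$ |

Register $a$ *drains* in $m$ if $r_a(m)=-1$. When it is empty, the mode changes along the edge labelled $a$:

$$\mathsf W(p,i)\xrightarrow{\rm timer}\mathsf A(i)\xrightarrow{(i,\pm)}\mathsf R(i,\pm)\xrightarrow{(i,\mp)}\mathsf F(i),\qquad \mathsf F(i)\xrightarrow{(p,b)}\mathsf W\big(p^b,\ i+i(p^b)-i(p)\big).$$

If $p^b$ is "halt", the last edge leads to $\mathsf H$ and is called *halting*.

Let $\Gamma$ be generated by the rotation $i\mapsto i+1$ and by the three swaps that exchange $+$ and $-$ for one value of $i$. It acts on modes and registers, fixes the timer and the flags, and preserves rates and edges.

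**The flow.** Let $q$ have one coordinate for each mode $m\ne\mathsf H$, with unit vectors $\mathbf e_m$. Put $\mathbf e_{\mathsf H}=0$ and $c(q)=\sum_mq_m$. Let $x$ have one coordinate for each register. Choose smooth functions as follows:

- $\Phi(t)=\Phi(1-t)$, with $\Phi(t)=t^2/2$ for $t\le1/4$ and $\Phi'>0$ on $(0,1/2)$.
- $\chi$ is an even cutoff, equal to $0$ on $[0,1/2]$ and to $1$ on $[3/4,\infty)$.
- $\mu$ is a cutoff, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/3,\infty)$.
- $\pi$ is nondecreasing, vanishes on $[0.7,\infty)$, and has $\pi'>\max_{[0,1]}|\Phi'|$ on $[0,2/3]$.

For an edge $m\xrightarrow{a}m'$, let $\mathbf e_m+\vartheta(\mathbf e_{m'}-\mathbf e_m)$ be the projection of $q$ onto the line through $\mathbf e_m$ and $\mathbf e_{m'}$. Near the segment $[\mathbf e_m,\mathbf e_{m'}]$, put $P_a(q)=\|\mathbf e_{m'}-\mathbf e_m\|^2\pi(\vartheta)$. Segments with the same label meet only at a common target, near which these functions vanish. So $P_a$ has a smooth extension that vanishes for $\|q\|\le1/4$. By averaging, we make the family $(P_a)$ equivariant under $\Gamma$. Define

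$$\lambda_a(q)=1-\sum_m(1+r_a(m))\,\mu(\|q-\mathbf e_m\|),$$

$$V_1=-\sum_{m\ne\mathsf H}\Phi(q_m)+\sum_a\chi(x_a)P_a(q),\qquad V_2=\sum_a\Big(\frac12\lambda_a(q)x_a^2-\frac14x_a^4\Big).$$

Our flow is

$$\dot q=\nabla_qV_1,\qquad \dot x=\nabla_xV_2.\tag{6}$$

Both potentials are invariant under the finite group $\mathcal G$ generated by $\Gamma$ and the sign changes of the $x_a$.

**The model error.** The field (6) is not a gradient, but an oscillating gradient iteration can follow it. For (M2), take $\beta=0$ from now on.

Choose a smooth $\psi$ with $0\le\psi''\le1$, with $\psi=0$ on $[-0.03,\infty)$, and with $\psi''=1$ on $(-\infty,-0.04]$. Let the cutoff $\chi_1$ equal $1$ on $[-0.01,\infty)$ and $0$ on $(-\infty,-0.02]$. Let $u=(y,z)$ have the same dimensions as $(q,x)$, and write $c=c(y)$. Put

$$\phi_\pm=\frac{1-\beta}2V_1\mp\frac{(1+\beta)\rho^2}4V_2,\qquad \phi(u)=\chi_1(c)\phi_+(y,z/\rho)+(1-\chi_1(c))\phi_-(-y,2z/\rho),$$

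$$E^0(u)=(1+\beta)\|y\|^2+\frac{1+3\beta}4\|z\|^2+\frac{5(1-\beta)}{4\kappa^2}\sum_a\big[\psi(c+\kappa z_a)+\psi(c-\kappa z_a)-2\psi(c)\big]+h\phi(u).\tag{7}$$

This function is $\mathcal G$-invariant. A *ridge function* is a function of one linear form. Since $c^2/2-\psi(c)$ is convex, we can fix $\kappa$ so large that $E^0-h\phi$ is a positive definite quadratic form plus a sum of convex ridge functions. The rational $\rho>0$ is small, with $2\kappa\rho\le0.01$. The number $h>0$ is chosen later, with $2/h$ a multiple of $4$.

Consider the model iteration

$$\Delta u^{k+1}=\beta\Delta u^k-\nabla E^0(u^k).\tag{8}$$

Substitute $y^k=(-1)^kq^k$ and $z^k=\rho d_kx^k$, where $d_k=1,\frac12,-1,-\frac12$ for $k\equiv0,1,2,3\pmod 4$. Suppose that $c(q^k)>0.05$ and $|x^k|<2$. Then the bracket in (7) equals $0$ for even $k$ and $\kappa^2z_a^2$ for odd $k$, and (8) becomes

$$\begin{aligned}\Delta q^{k+1}&=\beta\Delta q^k+h\Big[\tfrac{1-\beta}2\nabla_qV_1-(-1)^k\tfrac{(1+\beta)\rho^2}4\nabla_qV_2\Big],\\ \Delta x^{k+1}&=-\beta\Delta x^k+h\Big[\tfrac{1+\beta}2\nabla_xV_2-(-1)^k\tfrac{1-\beta}{\rho^2}\nabla_xV_1\Big].\end{aligned}\tag{9}$$

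We describe a state by the velocities $\Delta q,\Delta x$ together with

$$\hat q=q+\frac\beta{1-\beta}\Delta q,\qquad\hat x=x-\frac\beta{1+\beta}\Delta x.$$

### 3.2. Useful lemmas

The *strip* of an edge $m\xrightarrow am'$ is the set where $q\in[\mathbf e_m,\mathbf e_{m'}]$, $|x_a|\le1$, and the other coordinates of $x$ vanish. Its *exit set* is the part where $q=\mathbf e_m$ and $1/8\le x_a\le1/2$.

**Lemma 3.1** *Each strip is forward invariant under (6). Every solution from its exit set tends to $(\mathbf e_{m'},0)$, which is a sink in the invariant subspace with coordinates $(q,x_a)$.*

*Proof:* The field is tangent to the plane of the strip, where it reads

$$\dot\vartheta=-\Phi'(\vartheta)+\chi(x_a)\pi'(\vartheta),\qquad\dot x_a=x_a(\lambda_a-x_a^2).$$

It does not point outward on the boundary. For $\vartheta\le2/3$ we have $\lambda_a=1$. If $\vartheta$ stayed in that range, then $x_a\to1$ and $\dot\vartheta$ would eventually exceed a positive constant, which is impossible. Once above $2/3$, $\vartheta$ increases to $1$. Near $\mathbf e_{m'}$ we have $\lambda_a=-r_a(m')\le-1$, and $\dot q=\mathbf e_{m'}-q$ for small $x$. ∎

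Let $\Sigma$ be the union of the non-halting strips and the boxes $\{\mathbf e_m\}\times\{|x|\le1/8\}$, $m\neq\mathsf H$. Let $\Sigma_\delta$ be its closed $\delta$-neighbourhood in the maximum norm. The time-one map of (6) has the form

$$\varphi(q,x)=\big(q^\circ,(x_ae^{\Lambda_a^\circ})_a\big).$$

Let $\zeta$ be an auxiliary vector of fixed dimension, whose coordinates are permuted by $\Gamma$. An *$\varepsilon$-copy* is a $\Gamma$-equivariant map

$$(q,x,\zeta)\mapsto\big(q',(x_ae^{\Lambda_a})_a,\zeta'\big)$$

on $\Sigma_\delta\times\{|\zeta|\le\delta\}$ such that $(q',\Lambda,\zeta')$ is within $\varepsilon$ of $(q^\circ,\Lambda^\circ,0)$ in $C^1$. The *level* of register $a$ is $N_a=-\log(8x_a)$.

**Lemma 3.2** *For every small $\delta$ there are $\varepsilon>0$ and an integer $B$ such that every $\varepsilon$-copy has a number $\hat\gamma>1$ with the following property. Put $L=(n,0,n)$ and $t_0=B\hat\gamma^{n-1}$. Start with $q=\mathbf e_{\mathsf W(p_0,0)}$, $|\zeta|\le\delta$, and levels within $1$ of*

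$$N_{\rm timer}=2t_0,\qquad N_{(p,b)}=N_{(i,-)}=t_0,\qquad N_{(i,+)}=t_0+B\hat\gamma^{L_i}.\tag{10}$$

*If $M$ does not halt on $n$, the orbit never leaves the domain. If $M$ halts, the orbit stays in the domain until it reaches the $\delta$-neighbourhood of a halting exit set, with $|\zeta|\le\delta$. If $q',\Lambda,\zeta'$ are computable, so is $\hat\gamma$.*

*Proof:* Constants in $O(\cdot)$ do not depend on $B$, $n$ or the copy.

*Step 1: Transitions.* By Lemma 3.1 and compactness, there is a small $\delta_1<\delta$ with the following property. If $q$ is moved by at most $\delta_1$ from an exit set, the resulting solutions of (6) stay within $\delta/2$ of the strip and converge uniformly to $(\mathbf e_{m'},0)$.

Call a state *in mode $m$* if $|q-\mathbf e_m|\le\delta_1$, $|\zeta|\le\delta$ and $|x|\le1/8$. Suppose that a draining register $a$ has just entered $(1/8,1/2]$, that all other registers are at most $\varepsilon$, and that the edge is not halting. For small $\varepsilon$, the copy stays in its domain and is in mode $m'$ after a fixed number of steps. Every level changes by $O(1)$ meanwhile.

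*Step 2: Visits.* In mode $m$ we have

$$q^\circ=\mathbf e_m+e^{-1}(q-\mathbf e_m),\qquad |\Lambda_a^\circ+r_a(m)|\le e^2x_a^2<1/8.$$

So the copy contracts $(q,\zeta)$ by a factor of at most $1/2$ and preserves the bounds on them. For $x=0$ it has a unique fixed point $\mathbf p_m$. Let $\hat r_a(m)$ be the value of $-\Lambda_a$ there. Then $|\hat r_a(m)-r_a(m)|\le\varepsilon$. By uniqueness, the rates $\hat r$ are *exactly* $\Gamma$-invariant.

A *visit* to $m$ begins after a transition, or at the start. It lasts until some register, necessarily a draining one, enters $(1/8,1/2]$. During a visit, each $x_a$ either grows at every step by a factor of at least $e^{1/2}$, or shrinks at every step by such a factor. Hence the sum of $|x|$ over the visit is $O(1)$. By contraction, so is the sum of $|(q,\zeta)-\mathbf p_m|$. Since $\Lambda$ is Lipschitz, the first $T$ steps of a visit change $N_a$ by

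$$\hat r_a(m)T+O(1),\tag{11}$$

however large $T$ is. Put

$$\hat\gamma=-\hat r_{(i,\pm)}(\mathsf R(i,\pm))\big/\hat r_{(i,\mp)}(\mathsf R(i,\pm)).$$

This number is close to $\gamma$, and by symmetry it is the same for all six modes $\mathsf R(i,\pm)$. For a computable copy, it is computed by iterating the contraction.

*Step 3: Rounds.* Let the time $t$ start at $t_0$ and count only the steps made during visits. We show by induction that each executed line $p$ corresponds to a *round* of visits to $\mathsf W(p,i),\mathsf A(i),\mathsf R(i,\pm),\mathsf F(i)$, with $i=i(p)$.

Let round $k$ start at time $t_k$, and put $U=B\hat\gamma^{\max L-1}$ with the current $L$. Let $j\le6$ be the number of completed rounds since the last round with outcome $1$ began, with $j=0$ for $k=0$. The induction hypothesis includes

$$t_k\ge2^kt_0,\qquad U/2\le t_k\le50^jU,\qquad1.4t_k\le N_{\rm timer}\le3.1t_k.\tag{12}$$

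Write $o(1)$ for quantities that are uniformly small when $\varepsilon$ is small and $B$ is large. Let $T_m$ be the total time spent in $m$. By (11), each level in round $k$ equals its initial value plus $\sum_mr_a(m)T_m$, with an error of at most $\varepsilon t+O(k+1)=o(t)$.

The gaps $Y_i=|N_{(i,+)}-N_{(i,-)}|$ need a finer estimate. Every mode other than $\mathsf R(i,\pm)$ is fixed by the swap of pair $i$, so a visit to it changes $Y_i$ by $O(1)$. A visit to $\mathsf R(i,\pm)$ starts with levels $O(1)$ and $Y_i+O(1)$, and ends when the second reaches zero. It therefore replaces $Y_i$ by $\hat\gamma Y_i+O(1)$. So $\hat\gamma^{-L_i}Y_i$ changes by $O(\hat\gamma^{-\lfloor k/6\rfloor})$ in round $k$. These errors are summable, and hence

$$Y_i=(B+O(1))\hat\gamma^{L_i}.\tag{13}$$

The lower level of each pair is at most $(1+o(1))t$ outside its visits to $\mathsf R$. Indeed, it starts at $t_0$, is $O(1)$ after each such visit, and otherwise has rate at most $1+\varepsilon$.

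We now follow round $k$. Let $b$ be the outcome of line $p$.

1. The visit to $\mathsf W$ has a length $T\in[1.3t_k,3.2t_k]$.

2. The visit to $\mathsf A$ lasts at least $(1-o(1))T$ and ends by time $8.5t_k$. The lower member of pair $i$ empties first.

3. The visit to $\mathsf R$ lasts $(1+o(1))B\hat\gamma^{L_i}$. If $b=0$, this is at most $2.2t_k$. If $b=1$, it is $(1+o(1))\hat\gamma U$, which lies in $[500t_k,3\gamma t_k]$.

4. The visit to $\mathsf F$ lasts at least $(1-o(1))T$, because every flag rose during $\mathsf W$. It lasts at most $2.1$ times the time at its start, because the flag $(p,0)$ has all its rates at most $2$.

During this last visit, the level of the flag $(p',b')$ is a common term plus

$$-T_{p'}+b'(4T_{\mathsf W}-T_{\mathsf R})+o(t_k).$$

Here $T_{p'}$, $T_{\mathsf W}$ and $T_{\mathsf R}$ are the total times in the modes $\mathsf W(p',\cdot)$, $\mathsf W$ and $\mathsf R$. We have $T_p\ge1.3t_k$, and $T_{p'}\le t_k$ for $p'\ne p$. Also, $4T_{\mathsf W}-T_{\mathsf R}$ is at least $t_k$ if $b=0$, and at most $-t_k$ if $b=1$. So $(p,b)$ empties first, with a margin of $0.2t_k$, and the next line is $p^b$.

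Every visit lasts at least a fixed multiple of $B$, so the non-draining registers have high levels at its end. So do the other draining registers, by (13) and the margin just found. Thus Step 1 applies when $B$ is large.

It remains to restore (12). Clearly $t_{k+1}\ge2t_k$. If $b=0$, then $t_{k+1}\le3.1\cdot10.7t_k<50t_k$. If $b=1$, then $U$ becomes $\hat\gamma U$, and $0.9\hat\gamma U\le t_{k+1}\le4\hat\gamma U$. The last three visits take at least $1.9T\ge t_k+T$ steps, hence at least $t_{k+1}/2$. The timer rises during them from $O(1)$ at rate $3+o(1)$, which gives its bounds. ∎

**Lemma 3.3** *Let $\delta$ be small. As $h\to0$, the map that advances (8) by $2/h$ steps converges to $(\varphi(\hat q,\hat x),0,0)$ in $C^2$ on the set*

$$(\hat q,\hat x)\in\Sigma_\delta,\qquad|\Delta q|,|\Delta x|\le2\delta.$$

*For small $h$, we have $c(q^k)=1+O(\delta)$ throughout these steps.*

*Proof:* Solutions of (6) from $\Sigma$ have $c=1$ and $|x|\le1$ for unit time. While (9) is valid, the velocities are $O(\delta\beta^k)+O(h)$. One step changes $(\hat q,\hat x)$ by $h/2$ times the field (6) at $(q^k,x^k)$, plus $(-1)^kh$ times a smooth function of $(q^k,x^k)$.

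Grouping consecutive steps shows that the alternating terms sum to $O(h)$. Gronwall's inequality then keeps $(\hat q^k,\hat x^k)$ within $O(h)$ of the solution at time $kh/2$. In particular, (9) stays valid. This proves uniform convergence on a slightly larger set.

Each step is the linear map $\operatorname{diag}(I,I,\beta I,-\beta I)$ plus $h$ times a smooth map. So the first three derivatives of the composition are bounded uniformly in $h$. The Arzelà–Ascoli theorem gives $C^2$ convergence. ∎

**Lemma 3.4** *For small $\rho$ and $\delta$, and then small $h$, the origin is a nondegenerate minimum of $E^0$ and a linearly stable fixed point of (8). It attracts every state with $(\hat q,\hat x)$ within $\delta$ of a halting exit set and with velocities at most $2\delta$.*

*Proof:* The Hessian at $0$ has the eigenvalues $2(1+\beta)-(1-\beta)h/2$ and $(1+3\beta)/2+O(h)$. They lie in the stability interval $(0,2(1+\beta))$.

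By Lemma 3.1 and the preceding proof, the iteration follows a halting strip until $c(q)$ and $\|q\|$ are within $0.001$ of $0.1$. At that time $|x|<3/2$ and the velocities are $O(h)$. We claim that from then on

$$\|q^k\|\le1/4,\qquad c(q^k)\ge-0.01,\qquad|x^k|\le2.\tag{14}$$

Under (14), $V_1=-\|q\|^2/2$ and $\lambda_a=-1$. Then (8) gives $x_a^{k+1}=v_{k,a}x_a^k+\beta x_a^{k-1}$, where the coefficient $v_{k,a}$ is as follows:

- For even $k$, it equals $1-\beta-\frac{1+\beta}2h(1+x_a^2)$.
- For odd $k$ with $c(y^k)\ge-0.02$, it equals $-\frac{1-\beta}4+O(h)$.
- Otherwise it is a number in $[-\frac{1-\beta}4,1-\beta]$ minus $\frac{1+\beta}2h(1+x_a^2)$, since $0\le\psi''\le1$.

Thus $|v_{k,a}|\le1-\beta-h/2$. The bound on $x$ persists, and $x$ decays geometrically as long as (14) holds.

With $\mathbf 1=(1,\dots,1)$, the equation for $q$ is

$$\Delta q^{k+1}=\beta\Delta q^k+(1-\beta)\big(-\tfrac h2q^k+F_k\mathbf 1\big),\qquad|F_k|\le C\rho^2|x^k|^2.\tag{15}$$

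Here $C$ does not depend on $\rho$ or $h$, and $F_k=0$ unless $0.01\le c(q^k)\le0.05$. Hence $\Delta q^k$ and $q^k-\hat q^k$ are uniformly small when $\rho$ and $h$ are, and

$$\hat q^{k+1}=\hat q^k-\tfrac h2q^k+F_k\mathbf 1.$$

So the component of $\hat q$ orthogonal to $\mathbf 1$ keeps norm at most $0.11$. The number $c(\hat q)$ moves in small steps, and it moves toward zero whenever it is outside $[-0.005,0.06]$. It therefore stays in $[-0.006,0.11]$. This proves (14) by induction.

Consequently $x^k\to0$. Equation (15) is a stable linear recursion with vanishing forcing, so $q^k\to0$. ∎

We now turn to the network. Give all first-layer neurons the same weight vector, and all connections from layer $i$ to layer $i+1$ the same weight $w_i$, for $1\le i\le H$. Iteration (3) preserves these equalities. Let $w_0$ be the weight of the first input, and put $w=(w_0,\dots,w_H)$ and $w^*=(1,\dots,1)$.

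Let $f(t;w)$ be the output when the first layer has pre-activation $t$. Let $\ell_O(t;w)$ be the corresponding error for the target $O$. For the error (1), $\ell_O'$ and its derivatives in $w$ decay exponentially in $t$. With $f_\pm=f(\pm\infty;w)$, we then have, near $w^*$,

$$I_O(w):=\int\ell_O'(t;w)\,dt=\tfrac12(f_+-f_-)(f_++f_--2O)\ne0.\tag{16}$$

A *sample sum* is a finite sum

$$S(u,w)=\sum_jc_j\,\ell_{O_j}(a_j\cdot u+b_jw_0;w)$$

with rational $a_j,b_j$ and positive rational $c_j$.

**Lemma 3.5** *Let $u$ range over a ball about $0$, and let $w$ range over a small neighbourhood of $w^*$.*

*(i) For the error (1) and any smooth $\Psi$, the function $\Psi(u/w_0)I_O(w)/I_O(w^*)$ is a $C^3$ limit of sample sums, up to added functions of $w$ alone.*

*(ii) For the error (2) and small $h$, $E^0$ is a $C^3$ limit of functions $S(\cdot,w^*)$, up to added constants.*

*If the limit is $\mathcal G$-invariant, the sums can be chosen $\mathcal G$-invariant.*

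*Proof:* After a cutoff outside a larger ball, any smooth function has a Fourier representation

$$\int C(a)\cos(a\cdot u+\vartheta(a))\,da,\tag{17}$$

with $C\ge0$ rapidly decreasing. Integrals can be replaced by finite sums with rational data. Invariance is obtained by averaging over $\mathcal G$.

(i) By (17) it suffices to treat ridge functions. On a compact interval, every smooth function is, up to a constant, a difference of two smooth nondecreasing functions $\Theta$ with compactly supported derivatives. Up to a function of $w$, integration by parts gives

$$\int\Theta'(b)\,\ell_O(\pm R(t-w_0b);w)\,db=\pm\int\Theta\Big(\frac{t\mp r/R}{w_0}\Big)\ell_O'(r;w)\,dr.\tag{18}$$

As $R\to\infty$, this tends to $\pm I_O(w)\Theta(t/w_0)$ with all derivatives.

(ii) Here $\ell_0(t)=\log(1+e^t)$. Linear functions are limits, since $\ell_0(at+b)-b\to at$ as $b\to\infty$. If $\Theta''\ge0$ is smooth with compact support, then

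$$R^{-1}\int\Theta''(b)\ell_0(R(t-b))\,db\to\int\Theta''(b)(t-b)_+\,db$$

with all derivatives. Hence all smooth convex ridge functions are limits.

Now represent $\phi$ by (17). Each function $\cos(t+\vartheta)+t^2/2$ is convex. For small $h$, the quadratic form $\frac h2\int C(a)(a\cdot u)^2da$ can be subtracted from the positive definite part of $E^0-h\phi$. So $E^0$ is a limit of sums of convex ridge functions. ∎

**Lemma 3.6** *There are rational $\xi_0,\dots,\xi_H$ such that, with $\bar O_j=f(\xi_j;w^*)$, the function*

$$\Pi(w)=\sum_j\big[\bar O_j\ell_1(w_0\xi_j;w)+(1-\bar O_j)\ell_0(w_0\xi_j;w)\big]$$

*has zero gradient and a positive definite Hessian $A$ at $w^*$.*

*Proof:* Each bracket, as a function of the output, has a nondegenerate minimum at $\bar O_j$. So it suffices to show that the functions $\xi\mapsto\partial_{w_i}f(w_0\xi;w)$ are linearly independent at $w^*$. They equal $s_i\,\partial f/\partial s_i$, where $s_0=\xi$, $s_{i+1}=n_{i+1}g(s_i)$ and $f=g(s_H)$.

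Suppose that there is a linear relation, and let $i$ be its least index. Clearly $i<H$. By analyticity, the relation holds for all real $s_i$. Dividing by $\partial f/\partial s_{i+1}>0$ shows that $s_ig'(s_i)$ is a function of $s_{i+1}$ that is analytic at $0$. But as $s_i\to-\infty$, it is asymptotic to $n_{i+1}^{-1}s_{i+1}\log s_{i+1}$. This is a contradiction. ∎

### 3.3. Proof of Theorems

We first prove Theorem 2.1.

**The training set.** Take $l=1+\dim u$. Under the weight equalities, the gradient step in $w$ is $-\eta P\nabla_wE$, where

$$P=\operatorname{diag}\Big(\frac1{n_1},\frac1{n_1n_2},\dots,\frac1{n_Hn_{H+1}}\Big).$$

For the error (1), put $\omega=\nabla_w\log|I_0/I_1|(w^*)$. By (16), $|I_0/I_1|$ increases with $f_++f_-$, so $\omega_1,\dots,\omega_H>0$. Fix $\alpha>0$ so small that the eigenvalues of $\alpha PA$ lie in $(0,1)$ and, if $H\ge1$, the entries $1,\dots,H$ of $(I-\frac\alpha2AP)^{-1}\omega$ are positive.

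The remaining choices are made in the order $\rho,\delta,\varepsilon,h,N,S,\eta,s$. Here $N$ is a large number, and $S$ is a $\mathcal G$-invariant sample sum, accurate on a large ball. For the error (2), we take $S$ from Lemma 3.5(ii). For the error (1), we let $S$ approximate

$$(E^0+Nc)\Big(\frac u{w_0}\Big)\frac{I_0(w)}{I_0(w^*)}-Nc\Big(\frac y{w_0}\Big)\frac{I_1(w)}{I_1(w^*)}\tag{19}$$

in the sense of Lemma 3.5(i). In both cases $S(\cdot,w^*)$ approximates $E^0$ up to a constant.

Let $D$ be a common denominator of the $c_j$. Let $K$ be rational with $|\eta K^2D/n_1-1|\le\eta$. The training set consists of:

- $Dc_j$ copies of the input $(b_j,Ka_j)$, with target $O_j$, for each term of $S$;
- $J=\lfloor\alpha/\eta\rfloor$ copies of each input $(\xi_j,0)$, of which $\lfloor J\bar O_j\rfloor$ have target $1$.

Write the first-layer weight vector as $(w_0,u/K)$. Then

$$E=DS(u,w)+\frac\alpha\eta\Pi(w)+E_1(w),\tag{20}$$

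where the rounding term $E_1$ is bounded in $C^3$ near $w^*$, uniformly in $\eta$.

**Constant momentum.** Put $w=w^*+\sqrt\eta\,\tilde w$. As $\eta\to0$, the function (20) converges, up to constants and in $C^3$ on bounded sets, to $DS(u,w^*)+\frac\alpha2\tilde w^TA\tilde w$. The gradient steps are $-(\eta K^2/n_1)\nabla_uE$ and $-P\nabla_{\tilde w}E$. Hence iteration (3) is as close as we wish, in $C^2$, to the product of (8) and the stable linear recursion

$$\Delta\tilde w^{k+1}=\beta\Delta\tilde w^k-\alpha PA\tilde w^k.\tag{21}$$

It is also exactly $\mathcal G$-equivariant. By Lemma 3.3, its $(2/h)$-th iterate is $C^2$-close to $(\varphi,0)$.

Write $\Delta x_a=\zeta_a\hat x_a$, and let $\zeta$ consist of the $\zeta_a$, $\Delta q$, $\tilde w$ and $\Delta\tilde w$. By the sign symmetry, the new values of $\hat x_a$ and $\Delta x_a$ vanish when $\hat x_a=0$. The domain is stable under shrinking $\hat x_a$, so we may divide both by $\hat x_a$ at the cost of one derivative. The quotients are $C^1$-close to $e^{\Lambda_a^\circ}$ and to $0$. So this iterate is a computable $\varepsilon$-copy.

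Given $n$, compute $\hat\gamma$ accurately enough to find a rational $x$ whose levels are within $1$ of (10). With $q=\mathbf e_{\mathsf W(p_0,0)}$, take

$$u^0=(q,\rho x),\qquad u^{-1}=(-q,-\rho x/2),\qquad w^{-1}=w^0=w^*.$$

Then $\zeta=0$, and Lemma 3.2 applies.

If $M$ does not halt, the iterates are bounded and $c(y^k)=(-1)^k+O(\delta)$ for all $k$. Along the run $\nabla_yE^0=2(1+\beta)y+O(h)$, and (5) follows.

If $M$ halts, the orbit enters a compact set that lies, by Lemma 3.4, in the basin of the stable fixed point of (8) and (21). A $C^1$-close iteration has a nearby stable fixed point $\theta^*$. It contracts a fixed neighbourhood toward $\theta^*$ in an adapted norm, and it maps the compact set into that neighbourhood in a bounded number of steps. This gives (4).

The Hessian of (20) at $\theta^*$ is positive definite. This gives the assertions on $\theta^*$, since (2) is convex and the weight equalities are vacuous when all widths are $1$.

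**Adaptive momentum.** While $c(y^k)$ alternates near $\pm1$, the gradient and the previous step of each first-layer neuron are nonzero. Its term (M2) is therefore smooth and equivariant, and tends to $0$ in $C^2$ as $s\to0$.

For the other neurons, replace the update for the moment by $-(1-s)\eta\nabla_\nu E$. For small $s$, this modified iteration again gives a computable $\varepsilon$-copy. It agrees with (M2) as long as each $\partial_{w_i}E$, $i\ge1$, alternates in sign, provided that $\Delta w_i^0$ has the sign of $\partial_{w_i}E(\theta^0)$. We now arrange this.

By (19), $\nabla_wS(u,w^*)$ is a constant vector plus $Nc(y)\omega+O(1)$, where $O(1)$ does not depend on $N$. Put $w^k=w^*+\eta\bar w^k$ and $G^k=\nabla_wE(\theta^k)$. While $\bar w^k$ is bounded and the orbit is in the domain of the copy, (20) gives

$$G^k=\alpha A\bar w^k+G^\circ+DN\big[(-1)^k\omega+O(\delta+1/N)\big]+o(1),\qquad\bar w^{k+1}=\bar w^k-PG^k+o(1).$$

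Here $G^\circ$ is independent of $k$ and bounded as $\eta\to0$. The terms $o(1)$ are small when first $\eta$ and then $s$ are small.

Without the error terms, this recursion is stable and has a solution of period two with

$$G^k=(-1)^kDN\big(I-\tfrac\alpha2AP\big)^{-1}\omega.$$

Choose rational $\bar w^{-1},\bar w^0$ close to this solution. By stability, $\bar w^k$ stays bounded, and $G^k/(DN)$ deviates from its periodic value by $O(\delta+1/N)+o(1)$. So the signs alternate as required, and Lemma 3.2 describes the true iteration.

Once a halting exit set is reached, we use only that the momentum term has norm at most $s\eta\|\nabla E(\theta^k)\|$. For small $s$, this preserves both the entry into the neighbourhood of $\theta^*$ and the contraction toward $\theta^*$. So (4) and (5) hold for (M2).

Finally, let $H=0$. Multiplying all inputs by a rational $r$ and dividing the weights by $r$ has the same effect as multiplying $\eta$ by $r^2$. Thus every rational $\eta>0$ is allowed. Theorem 2.1 is proved. ∎

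We now prove Theorem 2.2 by adding one weight $v$, which is held in place only while the oscillation lasts.

Put $\ell=\ell_0(\cdot;w^*)$. Then $C^{-1}e^{-2|t|}\le\ell'(t)\le Ce^{-|t|}$. Moreover, $\log\ell_0'(t;w)$ has bounded derivatives for all real $t$ and all $w$ near $w^*$.

Choose a small rational $\sigma>0$ with $\ell'\ge\frac34\ell'(0)$ on $[-4\sigma,4\sigma]$. Choose a smooth $\Theta$, quadratic near $0$, such that

$$0\le\Theta'\le\tfrac23\ell'(0),\quad\operatorname{supp}\Theta'\subset[-\tfrac\sigma2,\tfrac\sigma2],\quad2\Theta'(0)=\ell'(0),\quad2\Theta''(0)+\ell''(0)>0.$$

Define

$$Z^0(v,c)=\ell(-v)+\sum_\pm\Theta\big(v\pm\sigma(c-1)\big)+\sum_\pm\Theta\big(v\pm3\sigma(c+1)\big).$$

Near $(0,\pm1)$ we have $\partial_vZ^0=2\Theta'(v)-\ell'(-v)$. This does not depend on $c$, and it has a zero of positive slope at $v=0$. For a small step $\alpha_1$, fixed together with $\alpha$, that zero is a sink of the momentum iteration in $v$.

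For $|c|\le0.1$, the four terms $\Theta'$ have disjoint supports in $[-4\sigma,4\sigma]$. Hence $\partial_vZ^0\le-\frac19\ell'(-v)$ for all real $v$.

After choosing $h$, replace $\Theta$ by a Riemann sum for (18), with the plus sign and $O=0$, divided by $I_0(w^*)$. The derivative of this sum is $o(1)e^{-2|t|}$ for $|t|\ge2$ as $R\to\infty$. We obtain a sample sum $Z(v,c;w)$ that is $C^3$-close to $Z^0$ on compact sets at $w^*$, up to a constant. By the bounds on $\ell'$ and $\log\ell_0'$, it satisfies

$$\partial_vZ\le-\tfrac1{20}\ell'(-v)\qquad(v\in\mathbb R,\ |c|\le0.1,\ w\text{ near }w^*).\tag{22}$$

Let $D_1$ be a common denominator of its coefficients. Add the samples of $D_1Z(v,c(y);w)$ to the training set. Scale the new input so that the step for $\partial_vZ$ is close to $\alpha_1$, and take $D$ much larger than $D_1$.

The new samples are $\mathcal G$-invariant. Their effect on the updates of $u$ and $\tilde w$ is arbitrarily small, uniformly in $v$. Their contribution to $G^k$ is absorbed by its error term. Start at $v^{-1}=v^0=0$ and append $v,\Delta v$ to $\zeta$. We again obtain a computable $\varepsilon$-copy, so the weights are bounded if $M$ does not halt.

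If $M$ halts, $(u,\tilde w)$ enters a small neighbourhood of $0$ and stays there. So (22) applies for all large $k$. Suppose that $v^k$ is bounded. Then

$$\Delta v^{k+1}\ge\varepsilon_1+\tau_k\Delta v^k$$

for some $\varepsilon_1>0$, where $\tau_k\ge0$ is the first-layer momentum coefficient. This coefficient is bounded. Under (M2), it is at most $s/(1-s)$ times the ratio of two consecutive gradient norms, and these norms are bounded above and away from zero.

If some late $\Delta v^k$ is nonnegative, then all later ones are at least $\varepsilon_1$, which contradicts boundedness. Otherwise $v^k$ eventually decreases, so $\Delta v^k\to0$, which contradicts the last inequality. Hence $v^k$ is unbounded. ∎

## 4. Conclusion

On a fixed finite training set, the BP algorithm with a constant learning rate can carry out any computation. This holds with or without momentum, at every depth, and already for logistic regression. Sufficient conditions of the kind proved in [1–4] therefore cannot be sharpened to a computable condition that is also necessary.

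The simulation is exponentially slow and uses exact arithmetic. For (M2), we have treated only small momentum factors. In Theorem 2.2 the divergent weight lies in the first layer, so it is an output weight, as in assumption (A2) of [1], only when $H=0$. Whether boundedness is decidable for runs whose error decreases at every step remains open.
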